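# Satisficing Without Trembles Leads to Cooperation in Almost All Two-Action Mutual Interests Games with Many Players

Claude

*Autonomous unpublished manuscript*

## Abstract

We study Pazgal's cumulative satisficing rule with its trembles removed, so that play is deterministic. Each of $n$ players has two actions, and the game is drawn uniformly from the mutual interests games with payoffs in $[0,1]$. Initial aspiration levels are bounded and at least 1, and adjustment rates are bounded away from 0 and 1. We prove that, outside a fraction of these games that is exponentially small in $n$, the players eventually play the Pareto dominant outcome forever. The time they need, divided by the number of action profiles, is asymptotically exponential with mean one, as it would be under independent random search.

## 1. Introduction

Can agents who see nothing but their own payoffs find their way to cooperation without the help of chance? The cleanest test is a game with mutual interests (*MI*), in which one action profile gives every player strictly more than any other. Nobody has a reason to object to this profile, but the players must discover it together.

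Pazgal [1995] studies these games under a rule that combines Simon's [1955] satisficing with the case-based decision theory of Gilboa and Schmeidler [1995, 1996]. Each player has an aspiration level, which starts high and drifts toward the best payoff she has received. She scores an action by adding up its past payoffs net of her current aspiration level, and plays the action with the best score. Pazgal's convergence theorem assumes that a player who switches may tremble to a random action. Ambition makes each player try her own actions, but it is the trembles that make the group try their combinations. He notes that without trembles cooperation can fail. Yet in his simulations of randomly generated games the players who never trembled did best of all. He gives no proof that this is typical.

Much of the later literature also relies on chance. Karandikar, Mookherjee, Ray and Vega-Redondo [1998] and Chasparis, Arapostathis and Shamma [2013] use random switching and perturbed aspirations. Marden, Young and Pao [2014] obtain efficiency through random experimentation. (For satisficing in two by two common interest games, see also Kim [1999].)

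Work on random games suggests that this reliance is hard to avoid. In two-action games with many players, Amiet, Collevecchio, Scarsini and Zhong [2021] show that best responses taken in random order typically reach a pure equilibrium when there is one. Johnston, Savery, Scott and Tarbush [2023] prove a stronger connectivity property and apply it to other randomized dynamics. When the players respond in a fixed cyclic order, however, the probability of convergence tends to zero (Heinrich et al. [2023]).

We show that cumulative satisficers typically need no randomization at all. With two actions per player, uniformly drawn payoffs, ambitious initial aspirations and parameters in fixed ranges, they reach permanent cooperation in all but an exponentially small fraction of the $n$-player *MI* games. The reason is that they explore as well as players who toss coins. In a typical game, after $t$ periods they have tried a fraction close to $1-e^{-t/2^n}$ of all the action profiles. We know of no earlier result of this kind for a deterministic payoff-based learning rule.

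The difficulty is that the game is drawn only once. Profiles begin to recur after roughly $2^{n/2}$ periods, whereas the search takes about $2^n$. Late in the search most periods bring no new information, and we must rule out that play is trapped among familiar profiles. We do so by showing that the payoffs of a single new profile act as the seed of a random number generator. For every set of profiles, including the set not yet tried, all but a tiny fraction of the seeds produce a stretch of play that samples this set in the right proportion. That stretch contains further new profiles, which supply further seeds.

Two ingredients of the argument are borrowed. A satisficer's actions turn out to be the carries in a running addition, and the link between carries and descents is classical (Stanley [1977]; Borodin, Diaconis and Fulman [2010]). The passage from counting coincidences to sampling arbitrary sets comes from the theory of randomness extraction (Impagliazzo, Levin and Luby [1989]; Zuckerman [1997]).

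Section 2 states the model and the two theorems, and Section 3 proves them. Section 4 compares them with Pazgal's simulations. Section 5 discusses their scope.

## 2. Model and Results

There are $n$ players, each with actions 0 and 1. Let $A=\{0,1\}^n$ be the set of profiles and let $N=2^n$. Player $i$ has a payoff function $u^i:A\to[0,1]$. The game has *mutual interests* if some profile $a^*$ satisfies $u^i(a^*)>u^i(a)$ for all $i$ and all $a\ne a^*$.

Let $a_t$ be the profile played in period $t=1,2,\dots$. After period $t$, player $i$'s best experienced payoff, her aspiration level, and her score for action $b$ are

$$M^i_t=\max_{r\le t}u^i(a_r),\qquad H^i_t=\alpha^iH^i_{t-1}+(1-\alpha^i)M^i_t,\qquad U^i_t(b)=\sum_{r\le t:\ a^i_r=b}\big(u^i(a_r)-H^i_t\big).$$

In period $t+1$ she plays the action with the higher score, and in case of a tie she repeats her last action. This is Pazgal's rule with tremble probability zero.

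Fix $\bar H\ge1$ and $0<\underline\alpha\le\bar\alpha<1$. We assume throughout that

$$1\le H^i_0\le\bar H,\qquad \underline\alpha\le\alpha^i\le\bar\alpha\qquad\text{for all } i.$$

These parameters and the first profile $a_1$ are otherwise arbitrary, but they are chosen before the game is drawn. The game is thus the only source of randomness.

In an *MI* game, let $\tau$ be the first period from which $a^*$ is played forever, with $\tau=\infty$ if there is none.

**Theorem 1.** *There is $\eta>0$, depending only on $\bar H,\underline\alpha,\bar\alpha$, such that the following holds for all large $n$. If the game is drawn uniformly from the MI games in $[0,1]^{nN}$, then*

$$\big|P(\tau\le t)-(1-e^{-t/N})\big|\le e^{-\eta n}\qquad\text{for all } t.$$

*In particular, permanent cooperation fails in at most a fraction $e^{-\eta n}$ of these games.*

Theorem 1 rests on a result about exploration that does not involve mutual interests. Let $J_t$ be the number of distinct profiles played in the first $t$ periods.

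**Theorem 2.** *There is $\eta>0$, depending only on $\bar H,\underline\alpha,\bar\alpha$, such that the following holds for all large $n$. If all payoffs are independent and uniform on $[0,1]$, then with probability at least $1-e^{-\eta n}$,*

$$\big|J_t/N-(1-e^{-t/N})\big|\le e^{-\eta n}\qquad\text{for all } t.$$

## 3. Proof

We prove Theorem 2 first, and until then the payoffs are independent and uniform. Constants may depend on $\bar H,\underline\alpha,\bar\alpha$, and $n$ is assumed large.

We use two standard inequalities. By Hoeffding [1963], a sum of $m$ independent uniform variables differs from $m/2$ by more than $x$ with probability at most $2e^{-2x^2/m}$. By Freedman [1975], if $X_1,X_2,\dots$ are adapted, take values in $[0,1]$, and have conditional expectations whose sum is surely at most $\lambda$, then

$$P\Big(\sum X_k\ge\lambda+x\Big)\le\exp\Big(-\frac{x^2}{2\lambda+2x}\Big).\tag{1}$$

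When we condition on the history two or three periods back, we apply (1) to each residue class of periods separately.

We begin with a change of variables. Define the *input* $v^i(a)$ to be $u^i(a)$ if $a^i=1$, and $1-u^i(a)$ if $a^i=0$. The vectors $v(a)$, $a\in A$, are independent and uniform on $[0,1]^n$. We call them the *entries* of the *table*. Suppressing the player's index, put

$$y_t=\sum_{r\le t}\big(v(a_r)-a_r\big),\qquad D_t=\sum_{r\le t}(2a_r-1),\qquad W_t=\sum_{r\le t}\big(v(a_r)-\tfrac12\big)=y_t+\tfrac12D_t,$$

and let $e_t=D_t(1-H_t)$ and $z_t=y_{t-1}+1-a_t$. Then

$$U_t(1)-U_t(0)=y_t+e_t=W_t-D_t\big(H_t-\tfrac12\big),\tag{2}$$

$$z_{t+1}=z_t+v(a_t)-a_{t+1}.\tag{3}$$

The aspiration rule gives

$$|1-H_t|\le\bar H\bar\alpha^{\lfloor t/2\rfloor}+1-M_{\lceil t/2\rceil}.\tag{4}$$

If $H_t$ were always 1, then $z_t$ would stay in $[0,1]$. By (3), the player would be adding her inputs modulo 1 and playing the carry. To allow for the error $e_t$, call a player *$\beta$-regular* in period $t$ if $z_t\in[-\beta,1+\beta]$. We have:

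$$\text{if she is $\beta$-regular in period $t$ and $|e_t|\le\beta$, then she is $\beta$-regular in period $t+1$.}\tag{5}$$

Indeed, $|y_t|=|z_t+v(a_t)-1|\le1+\beta$. By (2), she next plays 1 only if $y_t\ge-\beta$, and 0 only if $y_t\le\beta$.

A player's behavior is determined by her own inputs. We may therefore *feed* her any sequence of inputs and ask what she does. Players who are fed independent sequences act independently. The first lemma shows that two fresh inputs turn a regular player's action into an almost fair coin.

**Lemma 1.** *Let $\beta,\delta\in(0,\frac12)$. Take a player who is $\beta$-regular in period $k$. Feed her independent uniform inputs in periods $k$ and $k+1$, and a fixed input $\xi$ in period $k+2$. Write $P^*$ for the probability that an event occurs and that she stays $\beta$-regular through the last period it mentions. Then for $b\in\{0,1\}$:*

*(i) $P^*(a_{k+1}=b)\le\max(z_k,1-z_k)+\beta$.*

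*(ii) Both $P^*(a_{k+2}=b)$ and $P^*(a_{k+2}=a_{k+1})$ are at most $\frac12+4\beta$.*

*(iii) If $\xi\in[\delta,1-\delta]$, and $b'$ is either a fixed action or $a_{k+1}$, then $P^*(a_{k+2}=b,\ a_{k+3}=b')\le\frac12+6\beta-\delta^2/4$.*

**Proof.** Part (i) is immediate from (3).

The fractional parts $\zeta',\zeta''$ of $z_{k+1},z_{k+2}$ are independent and uniform. Except with probability $4\beta$ both lie in $(\beta,1-\beta)$. Regularity then forces $z_{k+1}=\zeta'$ and $z_{k+2}=\zeta''$, so that

$$a_{k+1}=\mathbf 1\{\zeta'<z_k\},\qquad a_{k+2}=\mathbf 1\{\zeta''<\zeta'\}.$$

The second indicator is a fair coin. It equals the first with probability $(z^2+(1-z)^2)/2\le\frac12$, where $z$ is the point of $[0,1]$ nearest to $z_k$. This proves (ii).

Discarding a further event of probability $2\beta$, we also have $a_{k+3}=\mathbf 1\{\zeta''+\xi>1\}$. Let $b=1$; the other case is symmetric. Suppose $\zeta'>1-\delta/2$. Then $\zeta''\in(0,\delta/2)$ and $\zeta''\in(1-\delta,1-\delta/2)$ both give $a_{k+2}=1$, but they give different values of $a_{k+3}$. Since $b'$ is determined by $\zeta'$, this removes probability at least $\delta^2/4$ from the event $\{\zeta''<\zeta'\}$. ∎

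The next lemma will carry us through the opening periods, in which aspirations are still far from 1.

**Lemma 2.** *Feed a player independent uniform inputs from period 1 on.*

*(i) For all large $t$, with probability at least $1-3t\exp(-t^{1/12})$, we have $|W_r|\le t^{2/3}$ for all $r\le t$, and she is $30t^{-1/4}$-regular in every period from $3t/4$ to $t$.*

*(ii) There is a constant $\rho\in(0,1)$ such that $P(a_r=a_t)\le\rho$ for all $r<t$.*

**Proof.** (i) Her payoffs, like her inputs, are independent and uniform. With the stated probability, therefore, $|W_r|\le t^{2/3}$ and $1-M_r\le t^{1/12}/r$ for all $r\le t$. By (4), $|1-H_r|\le3t^{1/12}/r$, so $H_r\ge\frac34$ once $r\ge12t^{1/12}$. From then on, (2) shows that $|D_r|$ decreases whenever it exceeds $4t^{2/3}$. Hence $|D_r|\le5t^{2/3}$ for $r\le t$, and $|e_r|\le\beta':=30t^{-1/4}$ for $t/2\le r\le t$.

The bound on $D$ forces a switch $a_{r+1}\ne a_r$ at some $r$ with $t/2+1\le r\le 3t/4-1$. If the switch is from 0 to 1, then $y_{r-1}\le\beta'$ and $y_r\ge-\beta'$, so $z_{r+1}=y_r\in[-\beta',1+\beta']$. The opposite switch is symmetric. Now apply (5).

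(ii) By part (i), and Lemma 1(ii) with $k=t-2$, there is a constant $t_0$ such that $P(a_r=a_t)\le\frac34$ whenever $t\ge t_0$.

For $t<t_0$, suppose that her first $t_0$ payoffs are all below $\underline\alpha^{t_0}/t_0$. Her aspiration level then exceeds the sum of these payoffs throughout the first $t_0$ periods. She therefore plays both actions in each pair of periods $2j-1,2j$, starting, for $j\ge2$, with the action whose payoff total is larger. Any prescribed order in the next pair is obtained if one payoff in the current pair exceeds the sum of all her other payoffs so far. So each sequence of orders has probability bounded below by a positive constant. If $r$ and $t$ lie in the same pair then $a_r\ne a_t$. Otherwise we can prescribe the order in the pair containing $t$ so that $a_r\neq a_t$. ∎

We next show that any long path can be followed only from a very small set of states. For profiles $c_1,\dots,c_{\ell+1}$ let

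$$Z(c_1,\dots,c_{\ell+1})=\Big\{z\in\mathbb R^n:\ z+\sum_{j\le k}\big(v(c_j)-c_{j+1}\big)\in[-\beta,1+\beta]^n\ \text{ for } k=0,\dots,\ell\Big\}.$$

By (3), this box contains every value of $z$ from which $\beta$-regular players can follow the path.

**Lemma 3.** *There is a constant $\ell$ such that, if $\beta\to0$ as $n\to\infty$, then with probability $1-O(1/N)$ every box $Z(c_1,\dots,c_{\ell+1})$ has volume at most $N^{-45}$.*

**Proof.** Let $d=5\cdot2^{91}$ and $\ell=d\,2^{d+3}$.

At most $d^\ell N^d$ paths have fewer than $d$ distinct profiles among $c_1,\dots,c_\ell$. In each of them some profile occurs at least $2^{d+3}$ times. The box is empty unless $\sum_{j\le\ell}(v(c_j)-c_{j+1})\in[-2,2]^n$, which has probability at most $(4/2^{d+3})^n=N^{-d-1}$. So all these boxes are empty with probability $1-O(1/N)$.

Group the remaining paths by their pattern of equalities among $c_1,\dots,c_\ell$. Fix a pattern and consider one player, whose inputs are uniform and independent apart from these equalities. For a string $b\in\{0,1\}^{\ell+1}$ of her actions, let $L(b)$ be the length of her side of the box. It does not depend on the first action.

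If $\beta=0$, then $\frac12\sum_bE\,L(b)^2$ is the probability that two independent uniform points $z,z'$ produce the same carries. While the carries agree, the difference between the two points is preserved. Each input that appears for the first time then separates them with probability $|z-z'|$. The probability of agreement is thus at most $E(1-|z-z'|)^d=2/(d+2)$.

A positive $\beta$ increases each $L(b)$ by at most $2\beta$, so $\sum_bE\,L(b)^2\le5/d$ for large $n$. By independence across players, the expected sum of the squared volumes over the paths with this pattern is at most $(5/d)^n=N^{-91}$. There are at most $\ell^\ell$ patterns, and Markov's inequality completes the proof. ∎

We now fix the remaining constants. Let $s=2^{46}(\ell+1)$. Call a vector in $\mathbb R^n$ *extreme* if at least half of its coordinates are within $\delta$ of an integer. The extreme vectors in $[0,1]^n$ have volume at most $2^n(2\delta)^{n/2}$, and we choose $\delta$ so that this is at most $N^{-s-15}$. Finally let $g=\lceil2^{\gamma n}\rceil$, where $\gamma>0$ is so small that, for large $n$,

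$$g^{100}\le\min\big\{N^{1/s},\ \rho^{-n},\ (1-\delta^2/4)^{-n/6}\big\}.\tag{6}$$

Thus $g$ is a tiny power of $N$, but it exceeds every polynomial in $n$. Set

$$\beta=g^{-6},\qquad T=\lceil g^6\sqrt N\,\rceil,\qquad R=n^5.$$

A table is *good* if no entry is extreme and all the boxes of Lemma 3 have volume at most $N^{-45}$. The table is good with probability $1-O(1/N)$.

To study the play that follows a new profile, we restart the players from an arbitrary state on a fine grid. A *start* consists of a profile $c_0$ and initial values $D^i,y^i,H^i,M^i$ for every player. Here $D^i$ is an integer with $|D^i|\le N^2$, the other three values are multiples of $N^{-3n^3}$ in $[-2,2]$, and $M^i\ge\frac12$. There are at most $N^{10n^4}$ starts.

Given a table, a start and a *seed* $w\in[0,1]^n$, replace $v(c_0)$ by $w$. Let the players play $c_0$ in period 1 and follow the rule (2) afterwards. The resulting *run* lasts $T$ periods, except that it ends just before the first period in which some player is not $\beta$-regular. Let $V_k(w)$ be the set of profiles played in its first $k$ periods.

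A seed is *admissible* if the modified table is good and no player's payoff in period 1 exceeds her initial $M^i$. An admissible seed is *faulty* if its run violates one of the following conditions, in which $k$ ranges over the periods of the run.

- **(R1)** At most $g^{13}$ periods repeat an earlier profile of the run.
- **(R2)** $\big|\sum_{j\le k}(v^i(a_j)-\frac12)\big|\le g^{14}\sqrt k$ for all $i$ and $k$.
- **(R3)** $|y^i_k+e^i_k|>N^{-2n^3}$ for all $i$ and $k$.
- **(R4)** At most $T/g^5$ periods $k$ have $|y^i_k|\le2\beta$ for some $i$.

A pair of seeds $(w,w')$ is *bad* if one of them is faulty, or if both are admissible and, for some $k$ reached by both runs,

$$|V_k(w)\cap V_k(w')|>k^2/N+5g^7.$$

The main lemma says that two runs almost never overlap much more than two random sets would.

**Lemma 4.** *With probability at least $1-1/N$, the table is such that for every start the bad pairs have measure at most $N^{-9}$.*

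**Proof.** Fix a start, and let $\pi$ be the measure of the bad pairs. Then $E\pi^R$ is the probability that $R$ independent uniform pairs of seeds are all bad for the same random table. We show that

$$E\pi^R\le2N^{-10R}.\tag{7}$$

This gives $P(\pi>N^{-9})\le2N^{-R}$, and a union bound over the starts proves the lemma.

Generate the $2R$ runs one after another, drawing each entry when it is first needed. A period is *new* if it is the first of its run, or if its profile has not yet been played in any run. Otherwise it is *old*. The input of a new period is uniform and independent of the past. A period is *free* if the two preceding periods of its run are new. Let $\mathcal F_k$ be the history up to the choice of $a_k$ in the current run, before its input is drawn. Let $B$ be the set of profiles played so far in all runs, including $a_k$, so that $|B|\le2RT$.

Call $B$ *sparse* if

$$\sum_{a\in B}\mu(a)^{2/3}\le g^{14}\quad\text{for every product probability measure }\mu\text{ on }A.\tag{8}$$

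We stop the whole experiment if $B$ ceases to be sparse. We abandon the current run if it has more than $g^{13}$ old periods, or if the draws made so far show that its seed is not admissible. While a run continues, therefore, its known entries satisfy the conditions that define a good table.

*Step 1: $B$ stays sparse.* By Lemma 1(ii) and independence across players, for every profile $a$,

$$P(\text{period }k+2\text{ is free and }a_{k+2}=a\mid\mathcal F_k)\le(\tfrac12+4\beta)^n\le(1+g^{-5})/N.\tag{9}$$

The same bound holds with $a_{k+1}$ in place of $a$.

Given $\mu$, round each marginal probability up to a multiple of $1/n$. This yields one of at most $(n+1)^{2n}$ product functions $\bar\mu$, with $\mu\le\bar\mu\le1$ and total mass at most $(1+1/n)^n$. By (9) and concavity, $\bar\mu(a_{k+2})^{2/3}\mathbf 1\{k+2\text{ is free}\}$ has conditional expectation at most $4N^{-2/3}$. Over the whole experiment these bounds sum to less than 1.

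By (1), with probability at least $1-N^{-10R}$ the free periods contribute at most $g^{14}/2$ to (8), simultaneously for all $\mu$. There are at most $2R(2g^{13}+4)\le g^{14}/2$ other periods. So the experiment is stopped with probability at most $N^{-10R}$.

For the remaining steps, fix one run. Call an event *negligible* if its probability, given the earlier runs, is $O(N^{-12})$.

*Step 2: blocks of old periods are short.* Let period $k$ be new, condition on $\mathcal F_k$, and let $v$ be its input. For $c_1,\dots,c_j\in B$, let $p(c_1,\dots,c_j)$ be the probability that the players, if not stopped, play these profiles next. Along such a path every input is known or equal to $v$, so player $i$'s choices depend only on $v^i$. The event in question is therefore a product set, and conditionally on it the next profile has a product law. Applying (8) $s$ times gives

$$\sum_{c_1,\dots,c_s\in B}p(c_1,\dots,c_s)^{2/3}\le g^{14s}\le N.$$

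Let $p^*\le p$ be the probability that the path is followed with all players $\beta$-regular. On a given path, (3) gives

$$z_{k+j}=m_jv+\text{a constant},\tag{10}$$

where $m_j\ge1$ counts the plays of $a_k$ in periods $k,\dots,k+j-1$. If $m_s\ge2^{46}$, regularity in period $k+s$ gives $p^*\le N^{-45}$. Otherwise some $\ell$ consecutive profiles $c_j,\dots,c_{j+\ell-1}$, with $j+\ell\le s$, all differ from $a_k$. Their entries are known, and $z_{k+j}$ must lie in $Z(c_j,\dots,c_{j+\ell})$. So again $p^*\le N^{-45}$. Hence

$$\sum p^*\le N^{-15}\sum p^{2/3}\le N^{-14}.$$

Summing over $k$, we see that a block of $s$ consecutive old periods is negligible.

By (10), on each of the at most $sN^s$ paths through fewer than $s$ old periods, the formula for the next value of $z$ is uniform modulo 1. By the choice of $\delta$, it is also negligible that $z_k$ is extreme for some $k\ge2$.

*Step 3: old periods are rare, and nearly all of them are free.* By (9), a period is free and old with conditional probability at most $2(|B|+1)/N$. These bounds sum to at most $10Rg^{12}$ over the run. By (1), it is negligible that there are more than $g^{13}/2$ free old periods.

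A maximal block of old periods can contain a period that is not free in only three ways: it begins in period 2, it begins with the last period of a pattern old–new–old, or it begins with the last two periods of a pattern new–new–old–old. We bound the number of occurrences of each pattern. Put $\theta=(g^{14}+1)(1-\delta^2/4)^{n/6}$. By (6), $\theta\le g^{-85}$.

Suppose period $k$ is new and $z_k$ is not extreme. By Lemma 1(i), the run continues with any given profile with probability at most $(1-\delta+\beta)^{n/2}$. The next profile has a product law, so (8) shows, as in Step 2, that period $k+1$ is old with probability at most

$$g^{14}(1-\delta+\beta)^{n/6}\le\theta.$$

At most $g^{13}$ new periods follow an old one. By (1) and Step 2, more than $g$ occurrences of the first pattern are negligible.

Now consider the second pattern in periods $k,\dots,k+3$, and condition on $\mathcal F_k$. By (9), the case $a_{k+2}\in\{a_k,a_{k+1}\}$ has probability at most $4/N$. Otherwise $a_{k+2}=c$ for some $c\in B\setminus\{a_k\}$, and $v(c)$ is known and not extreme.

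Feed the players two fresh inputs followed by $v(c)$. The event that they stay regular and play $c$ in period $k+2$ is a product event of probability at most $2/N$. Given this event, $a_{k+3}$ has a product law. Suppose we also require regularity in period $k+3$, and that $a_{k+3}$ equal a given profile, or equal $a_{k+1}$. By Lemma 1(ii) and (iii), the probability is then at most $(2/N)(1-\delta^2/4)^{n/2}$. Using (8) once more, the probability that $a_{k+2}=c$ and period $k+3$ is old is at most $2\theta/N$.

The pattern thus has conditional probability at most $(4+4RT\theta)/N$, and these bounds sum to less than 1 over the run. By (1), more than $g$ occurrences are negligible.

Outside negligible events, then, at most $s(2g+1)\le g^2$ old periods are not free, and the run has at most $g^{13}$ old periods in all. In particular it is not abandoned for having too many, and (R1) holds.

*Step 4: conditions (R2)–(R4).* By Hoeffding's inequality, it is negligible that the first $m$ new periods contribute more than $n\sqrt m$ in absolute value to the sum in (R2), for some $m$ and some player. The old periods contribute at most $g^{13}$. This gives (R2).

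In a new period, some player has $|y^i_k|\le2\beta$ with conditional probability at most $4n\beta$. So (1) and the bound on old periods give (R4).

For (R3), note that any $n^3$ consecutive periods contain at least $n^2$ new ones, by Step 2. It is negligible that $n^2$ successive new periods all pay the same player more than $\frac12$. So for each player $i$ and each period $j$ there is a new period $k\in(j-n^3,j]$ with $u^i(a_k)\le M^i_{k-1}$. (For $j\le n^3$, admissibility allows $k=1$.)

Fix $i,j,k$, the history $\mathcal F_k$, the profiles $a_{k+1},\dots,a_j$, and all payoffs other than $u^i(a_k)$. As this payoff ranges over values at most $M^i_{k-1}$, the term $e^i_j$ is constant, while $y^i_j$ is affine with a nonzero integer slope. Summing over $i,j,k$ and the profiles, a violation of (R3) of this kind has probability at most $nT^2N^{n^3}\cdot2N^{-2n^3}$, which is negligible.

*Step 5: overlaps.* Suppose the current run is the second of its pair, and the first had seed $w$. Fix $k$. By (9), each period is free with a profile in $V_k(w)$ with conditional probability at most $(1+g^{-5})k/N$. Within each parity class of the periods $3,\dots,k$, these bounds sum to at most $k^2/(2N)+g^7$. Apply (1) with $x=g^7$. Outside a negligible event, for every $k$ there are at most $k^2/N+4g^7$ such periods among the first $k$.

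Every other profile common to the two runs is $c_0$, or is played in an old period that is not free. By Step 3 the overlap is at most $k^2/N+5g^7$.

To conclude, suppose the experiment is not stopped. A pair can then be bad only if one of finitely many negligible events occurs during its two runs. Given the earlier runs, this has probability at most $N^{-10}$. Together with Step 1, this proves (7). ∎

Small overlaps imply that runs sample every set correctly. Given a start and a set $S\subseteq A$, call an admissible seed *exceptional* if it is faulty or its run violates the following condition.

- **(R5)** $\big|\,|V_k(w)\cap S|-k|S|/N\,\big|\le T/g^2$ for every period $k$ of the run.

**Lemma 5.** *If the bad pairs for a start have measure at most $N^{-9}$, then for every $S\subseteq A$ the exceptional seeds have measure at most $N^{-3}$.*

**Proof.** The faulty seeds have measure at most $N^{-9}$. Fix $k$. Let $E$ be the set of admissible seeds that are not faulty, whose runs reach period $k$, and for which $|V_k(w)\cap S|>k|S|/N+T/g^2$. Suppose $E$ has measure at least $N^{-4}$.

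Let $\nu(a)$ be the probability that $a\in V_k(w)$ when $w$ is uniform on $E$. By (R1), $\sum_a\nu(a)\ge k-g^{13}$. Two independent draws from $E$ form a bad pair with probability at most $1/N$, and $\sum_a\nu(a)^2$ is their expected overlap. Hence $\sum_a\nu(a)^2\le k^2/N+5g^7+1$, and therefore

$$\sum_a\big(\nu(a)-k/N\big)^2\le6g^7.$$

By the Cauchy–Schwarz inequality,

$$\sum_{a\in S}\nu(a)-k|S|/N\le\sqrt{6g^7N}<T/g^2,$$

which contradicts the definition of $E$. The same argument applies to downward deviations. The exceptional seeds thus have measure at most $N^{-9}+2TN^{-4}\le N^{-3}$. ∎

We now return to the true play and cover it with runs.

**Proof of Theorem 2.** Say that period $t$ *sets a record* if some player receives more than ever before. Call $t$ an *anchor* if $a_t$ is played for the first time, no record is set, and $a_t$ together with the state after period $t-1$, rounded up to the grid, forms a start. To an anchor we attach this start, the seed $v(a_t)$, and the set $S$ of profiles not played before period $t$.

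Let $t_1=g^{48}$, and let $G$ be the event that the following all hold.

(a) The table is good.

(b) The first $t_1$ profiles are distinct, period $t_1$ sets no record, and the conclusion of Lemma 2(i) holds for every player with $t=t_1$.

(c) $1-M^i_t\le n^2/J_t$ for all $i$ and $t$, and at most $n^3$ periods set a record.

(d) No anchor $t\le nN$ has an exceptional seed.

We claim that $P(G)=1-O(1/g)$. Part (a) was shown above. For (b), the players are fed independent inputs until a profile recurs. By Lemma 2(ii) and (6), a recurrence within $t_1$ periods has probability at most $t_1^2\rho^n\le g^{-4}$. With independent inputs, a record in period $t_1$ has probability at most $n/t_1$, and Lemma 2(i) covers the rest.

For (c), the payoff vectors of successively discovered profiles are independent and uniform. The maximum of $J$ uniform variables is below $1-n^2/J$ with probability at most $e^{-n^2}$. Also, a player's record indicators are independent with means $1,\frac12,\frac13,\dots$, so (1) bounds her number of records by $n^2$ except with probability $e^{-n^2/4}$.

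For (d), fix $t$ and a profile $c_0$, and condition on all entries except $v(c_0)$. These determine whether $c_0$ is first played in period $t$. If it is, they also determine the start, the set $S$ and the set of exceptional seeds, while $v(c_0)$ remains uniform. By Lemmas 4 and 5, (d) fails with probability at most $1/N+nN\cdot N^{-3}$. This proves the claim.

Assume $G$ from now on. The seed of every anchor $t\le nN$ is admissible, so its run satisfies (R1)–(R5). Let $t^*=\lfloor N\ln g\rfloor$, and note that $t^*+T\le nN$. By (b), (c) and (4), period $t_1$ is an anchor in which all players are $\beta/2$-regular.

We construct anchors $t_1<t_2<\cdots$ with $T/2\le t_{j+1}-t_j<T$, continuing as long as $t_j\le t^*$. We show by induction that the run attached to $t_j$ lasts $T$ periods and agrees with the true play, that all players are $\beta/2$-regular in these periods of the true play, and that each such period $t$ satisfies

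$$\Big|\frac{J_t}N-(1-e^{-t/N})\Big|\le\frac{3jT}{g^2N},\qquad J_t\ge\frac tg,\tag{11}$$

$$|D^i_t|\le9t/g^{10},\qquad|1-H^i_t|\le g^2/t.\tag{12}$$

Suppose that the run attached to $t_j$ has lasted $k$ periods, with agreement and regularity so far. This is true for $k=1$. Let $t=t_j+k-1$.

Since $J_t-J_{t_j-1}=|V_k\cap S|$, condition (R5) says that during these $k$ periods the fraction of unplayed profiles is multiplied by $1-k/N$, up to an additive error $T/(g^2N)$. Replacing $1-k/N$ by $e^{-k/N}$ adds at most the same error. The same holds between successive earlier anchors, and the error up to period $t_1$ is at most $(t_1/N)^2$. This gives the first part of (11).

If $j=1$, then (b) and (R1) give $J_t\ge\max(t_1,k-g^{13})\ge t/3$. If $j\ge2$, then $jT\le4t$, and the first part of (11) gives $J_t\ge t/(n+1)-12t/g^2$. In both cases $J_t\ge t/g$. The same bound holds at all earlier times, so (c) and (4) give the second part of (12).

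By (b) and (R2),

$$|W^i_t|\le g^{32}+(j-1)g^{14}\sqrt T+g^{14}\sqrt k\le4t/g^{10},$$

where we used $j-1\le2t/T$ and $t,T\ge g^{48}$. Since $D_t=2(W_t-y_t)$ and $|y^i_t|\le2$, the first part of (12) follows.

By (12), $|e^i_t|\le9g^{-8}\le\beta/2$, so all players are $\beta/2$-regular in period $t+1$ by (5). The values of $y$, $H$ and $M$ in the run and in the true play differ by at most $N^{-3n^3}$, because the updating rules do not enlarge the initial rounding errors. The values of $y+e$ therefore differ by less than $N^{-2n^3}$. By (R3) they have the same sign. If $k<T$, the run thus chooses the true profile in its next period, and it is $\beta$-regular there. This completes the induction on $k$.

It remains to find $t_{j+1}$. Since $jT\le3nN$, the error in (11) is at most $1/(2g)$. As $t_j\le t^*$, at least a fraction $1/(2g)$ of the profiles is unplayed before period $t_j$. By (R5), the last $\lfloor T/2\rfloor$ periods of the run contain at least

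$$\lfloor T/2\rfloor/(2g)-2T/g^2>n^3$$

first plays of a profile. By (c), one of these sets no record. By regularity, (c) and (12), it is an anchor, and we take it as $t_{j+1}$.

The runs cover all periods from $t_1$ to $t^*$. Hence $|J_t/N-(1-e^{-t/N})|\le1/g$ for all $t\le t^*$. For $t>t^*$, both $J_t/N$ and $1-e^{-t/N}$ lie in $[1-3/g,1]$, by monotonicity. Since $g\ge2^{\gamma n}$, the theorem follows. ∎

Finally, we must show that players who reach $a^*$ stay there. This is not automatic, because the discovery raises their aspirations and makes them re-evaluate the past.

**Proof of Theorem 1.** In a uniformly drawn *MI* game, $a^*$ is uniform on $A$. Independently of it, each top payoff $\bar u^i=u^i(a^*)$ is distributed as the maximum of $N$ uniform variables. Given these, the other payoffs are independent, and those of player $i$ are uniform on $[0,\bar u^i]$.

Condition on the top payoffs, and divide each player's payoffs and initial aspiration level by $\bar u^i$. Play is unchanged. Except with probability $n2^{-N}$, the new initial aspiration levels lie in $[1,2\bar H]$, and we use the preceding proof with this range.

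The game can now be generated as follows. Draw an independent uniform table, choose $a^*$ uniformly and independently, and raise all payoffs at $a^*$ to 1. Play agrees with the play in the original table up to and including the first choice of $a^*$.

Fix an original table in $G$. Call period $t+1$ *firm* if $t_1\le t\le t^*$ and $|y^i_t|>\beta$ for every $i$. By (R4), at most $t_1+3nN/g^5\le N/g$ of the first $t^*$ periods are not firm.

Suppose $a^*$ is first played in a firm period $t+1$. Playing $a^*$ leaves $y$ unchanged and makes $M^i=1$. After $k\ge0$ consecutive plays of $a^*$, (12) therefore gives

$$|e^i_{t+k}|\le(|D^i_t|+k)\,\bar\alpha^k\,|1-H^i_t|<\beta,$$

because $k\bar\alpha^k$ is bounded. By (2), every player's choice continues to be dictated by the sign of $y^i_t$. So $a^*$ is played forever.

Averaging over $a^*$, we obtain for all $t\le t^*$

$$J_t/N-1/g\le P(\tau\le t\mid\text{original table})\le J_t/N.$$

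The estimates for $J_t$ and $P(G)$ now give $|P(\tau\le t)-(1-e^{-t/N})|=O(1/g)$ for $t\le t^*$. Monotonicity extends this to all $t$, and the theorem holds for any $\eta<\gamma\ln2$. ∎

## 4. Relation to the Simulations

We report no new simulations, but Table 3 of Pazgal [1995] is worth a second look. It covers one thousand random two-player games with seven actions each. Without noise, the average frequency of the cooperative outcome is .88498 after 1,000 periods and .98850 after 10,000. Both figures correspond to about 115 periods of non-cooperative play, so practically nothing is lost after period 1,000.

This is the pattern described by Theorem 1: a finite search followed by permanent cooperation. The theorem does not cover those particular games, however. It concerns games that are large because they have many players, and the corresponding statement for two players with many actions is not proved here.

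## 5. Concluding Remarks

1. The waiting time is exponential in $n$, but this is due to the games and not to the rule. Consider any procedure that learns about the game only from realized payoffs, even one that uses communication and randomization. The construction in the proof of Theorem 1 shows that it plays $a^*$ within $t$ periods with probability at most $t/N$. Its median time is therefore at least $N/2$. The satisficers' median time is $(\ln2+o(1))N$, which is within 39 percent of this bound for large $n$.

2. Some ambition is necessary. If every initial aspiration level is zero, the players are almost surely content with their first profile and never leave it. Aspiring initially to the top of the payoff range is enough.

3. The results are asymptotic. The constants in our proof are enormous, and it gives no useful estimate for small groups. The proof also uses both the restriction to two actions and the uniform distribution of payoffs, through the carry representation (3) and Lemma 1. We conjecture that both theorems hold for any fixed number of actions per player.
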